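# A Projection Proof of the Error Bounds for Elementary Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Yang, Lozano and Ravikumar on elementary estimators for high-dimensional linear regression. These estimators minimize a decomposable norm over a dual-norm ball, and their error is usually bounded by confining it to a cone. We observe instead that projection onto the model subspace preserves feasibility. The estimator therefore lies in that subspace, and the error bounds follow in one more line, with constants $(2,2,2)$ in place of $(2,4,8)$. Like the original proof, this argument assumes that the model and perturbation subspaces are complementary. For general subspace pairs the printed statement needs a correction, and we prove the corrected statement in a few lines with constants $(2,2\sqrt2,4)$. Both sets of constants are optimal.

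## 1. Introduction

We study the estimation of a structured regression parameter when the number of variables $p$ may exceed the sample size $n$. For this problem, Yang et al. (2014a) proposed two *elementary estimators*, Elem-Ridge and Elem-OLS. Each computes a closed-form initial estimate, and then returns a point of least norm in a dual-norm ball around it. Their main result is stated once for each estimator, as Theorems 1 and 2, with a common proof. It bounds the error in three norms whenever the ball contains the true parameter.

That proof follows the usual analysis of regularized convex programs. It splits the error into a model part and a perturbation part, and shows that the second is no larger than the first. This *cone inequality* is familiar from basis pursuit (Donoho & Huo, 2001) and the Dantzig selector (Candès & Tao, 2007), and was formulated for decomposable norms by Negahban et al. (2012). Analyses for arbitrary norms use a compatibility constant of the whole error set (Chatterjee et al., 2014). Comparing such a constant with the subspace constant again goes through a cone inequality (Banerjee et al., 2015, Section 2.3).

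A separate line of work treats the $\ell_1$ norm, for which the estimator is soft-thresholding. If the threshold dominates the noise, soft-thresholding sends every null coordinate to zero (Donoho, 1995). Selection guarantees of this kind also appear in later work on elementary estimators (Yang et al., 2014b; 2015). A general decomposable norm, however, has no coordinatewise formula. This suggests a question:

> "Does decomposability alone place the estimator in the model subspace, so that there is no perturbation part to control?"

We show that it does whenever the model and perturbation subspaces are complementary, which is the setting of the original proof. The only ingredient is the classical duality between $\ell_1$-sums and $\ell_\infty$-sums of normed spaces (see Harmand et al., 1993), and we prove the instance that we need in one line. The result extends the soft-thresholding property above. To our knowledge, it has not been used to prove the general theorem.

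We also treat subspace pairs that are not complementary. There we keep one line of the classical cone argument, and bound the model part directly by the dual norm. This device is used by Cai et al. (2011) for the $\ell_1$ norm and by Wainwright (2019, Chapter 9) for decomposable norms. We show that the resulting constants cannot be improved. None of our proofs relies on a cited result.

## 2. Setup

The data follow the linear model $y=X\theta^*+w$, with design $X\in\mathbb R^{n\times p}$, unknown parameter $\theta^*\in\mathbb R^p$ and noise $w\in\mathbb R^n$. All statements below are deterministic.

### 2.1. Decomposable Norms

Let $\mathcal R$ be a norm on $\mathbb R^p$. Its dual norm is $\mathcal R^*(v):=\sup_{u\ne0}\langle v,u\rangle/\mathcal R(u)$, so that

$$\langle v,u\rangle\le \mathcal R^*(v)\,\mathcal R(u).\tag{1}$$

Following Negahban et al. (2012), take subspaces $\mathcal M\subseteq\overline{\mathcal M}$, and call $\mathcal M$ the model subspace and $\overline{\mathcal M}^\perp$ the perturbation subspace. The pair is *complementary* if $\mathcal M=\overline{\mathcal M}$. We use the two conditions of Yang et al. (2014a).

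**(C1)** $\mathcal R(u+v)=\mathcal R(u)+\mathcal R(v)$ for all $u\in\mathcal M$ and $v\in\overline{\mathcal M}^\perp$.

**(C2)** $\theta^*\in\mathcal M$.

For a subspace $V$, write $u_V$ for the orthogonal projection of $u$ onto $V$. The compatibility constant $\Psi(V)$ is the least nonnegative number such that $\mathcal R(u)\le\Psi(V)\|u\|_2$ for all $u\in V$.

### 2.2. Elementary Estimators

Given an initial estimate $\bar\theta$, an elementary estimator $\widehat\theta$ is any optimal solution of

$$\underset{\theta}{\text{minimize}}\ \ \mathcal R(\theta)\qquad\text{s.t.}\quad \mathcal R^*(\theta-\bar\theta)\le\lambda_n.\tag{2}$$

Elem-Ridge and Elem-OLS use, respectively,

$$\bar\theta=(X^\top X+\epsilon I)^{-1}X^\top y\qquad\text{and}\qquad\bar\theta=\Big[T_\nu\Big(\frac{X^\top X}{n}\Big)\Big]^{-1}\frac{X^\top y}{n},$$

where $T_\nu$ adds $\nu$ to the diagonal of a matrix and shrinks its other entries by $\nu$. We allow an arbitrary $\bar\theta\in\mathbb R^p$, which covers both. The remaining hypothesis says that $\theta^*$ is feasible.

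**(C3)** $\lambda_n\ge\mathcal R^*(\theta^*-\bar\theta)$.

Throughout, $\Delta:=\widehat\theta-\theta^*$.

### 2.3. The Theorem of Yang et al. (2014a)

Under (C1)–(C3), the theorem asserts that

$$\mathcal R^*(\Delta)\le2\lambda_n,\qquad\|\Delta\|_2\le4\Psi(\mathcal M)\lambda_n,\qquad\mathcal R(\Delta)\le8\Psi(\mathcal M)^2\lambda_n.\tag{3}$$

Its proof uses the decomposition $\Delta=\Delta_{\mathcal M}+\Delta_{\overline{\mathcal M}^\perp}$, which presupposes a complementary pair. Without some such restriction (3) is false, as Example 2 below shows. For a general pair, the original argument becomes valid if one projects onto $\overline{\mathcal M}$ instead. It then gives (3) with $\Psi(\overline{\mathcal M})$ in place of $\Psi(\mathcal M)$, which we call the *corrected form* of (3).

### 2.4. Outline

Section 3 strengthens (3) for complementary pairs, and Section 4 strengthens its corrected form for all pairs. Section 5 shows that the correction is necessary and that our constants are optimal. The proofs are in the appendix.

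## 3. Complementary Subspace Pairs

When $\mathcal M=\overline{\mathcal M}$, the objective in (2) is the sum of a term on $\mathcal M$ and a term on $\mathcal M^\perp$. By duality, the feasible set is the product of a set in $\mathcal M$ and a set in $\mathcal M^\perp$. The second factor contains zero because $\theta^*$ is feasible, and a minimizer must choose that value.

### 3.1. Error Bounds

**Theorem 1.** *Suppose that (C1)–(C3) hold with $\mathcal M=\overline{\mathcal M}$. Then every optimal solution $\widehat\theta$ of (2) lies in $\mathcal M$, and*

$$\mathcal R^*(\Delta)\le2\lambda_n,\qquad\|\Delta\|_2\le2\Psi(\mathcal M)\lambda_n,\qquad\mathcal R(\Delta)\le2\Psi(\mathcal M)^2\lambda_n.$$

The original proof derives the cone inequality, uses it to bound $\|\Delta\|_2^2$ in terms of $\|\Delta_{\mathcal M}\|_2$, solves for $\|\Delta_{\mathcal M}\|_2$ and substitutes back. It then uses the cone inequality again to bound $\mathcal R(\Delta)$. These steps are needed because $\Psi(\mathcal M)$ applies only to vectors in $\mathcal M$. They all disappear once $\Delta$ is known to be such a vector, and so do the factors of $2$ and $4$ that they cost.

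### 3.2. Sparse and Group-sparse Linear Models

Let $G_1,\dots,G_L$ partition $\{1,\dots,p\}$, and let $\|\theta\|_{\mathcal G,\alpha}:=\sum_g\|\theta_{G_g}\|_\alpha$ with $2\le\alpha\le\infty$. Singleton groups give the $\ell_1$ norm.

**Corollary 1.** *Let $\mathcal R=\|\cdot\|_{\mathcal G,\alpha}$. Suppose that (C3) holds and that $\theta^*$ is nonzero on at most $k$ groups. Then $\widehat\theta$ vanishes on every group on which $\theta^*$ vanishes, and*

$$\|\Delta\|^*_{\mathcal G,\alpha}\le2\lambda_n,\qquad\|\Delta\|_2\le2\sqrt k\,\lambda_n,\qquad\|\Delta\|_{\mathcal G,\alpha}\le2k\lambda_n.$$

As with the original theorem, a convergence rate for a particular design follows by inserting any $\lambda_n$ for which (C3) holds with high probability. That separate step is unaffected by our argument, and we do not revisit it.

## 4. General Subspace Pairs

When $\mathcal M\neq\overline{\mathcal M}$, the estimator can lie outside $\overline{\mathcal M}$ (Example 3), so a perturbation part has to be bounded.

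### 4.1. Error Bounds

**Theorem 2.** *Suppose that (C1)–(C3) hold. Then every optimal solution $\widehat\theta$ of (2) satisfies*

$$\mathcal R^*(\Delta)\le2\lambda_n,\qquad\|\Delta\|_2\le2\sqrt2\,\Psi(\overline{\mathcal M})\lambda_n,\qquad\mathcal R(\Delta)\le4\Psi(\overline{\mathcal M})^2\lambda_n.$$

The proof is independent of Theorem 1. It bounds $\mathcal R(\Delta)$ first, so the cone inequality is used only once and no back-substitution is needed. The theorem implies the corrected form of (3) for every pair. It also implies (3) exactly as printed whenever $\Psi(\overline{\mathcal M})^2\le2\Psi(\mathcal M)^2$.

### 4.2. Low-rank Linear Models

The standard non-complementary pair arises for the nuclear norm $\|\cdot\|_{\rm nuc}$, whose dual is the operator norm. For a parameter of rank $r$, this pair has $\Psi(\mathcal M)=\sqrt r$ and satisfies the last condition. The printed bounds (3) are therefore valid for it.

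**Corollary 2.** *Let $\theta^*$ be a matrix of rank $r$, let $\mathcal R=\|\cdot\|_{\rm nuc}$, and suppose that (C3) holds. Then*

$$\|\Delta\|_{\rm op}\le2\lambda_n,\qquad\|\Delta\|_F\le4\sqrt r\,\lambda_n,\qquad\|\Delta\|_{\rm nuc}\le8r\lambda_n.$$

## 5. Examples

In each example $\lambda_n=1$, and we prescribe $\bar\theta$ directly. This is legitimate for both estimators. If $n=p$ and $X=\sqrt n\,I$, each initial estimate is a positive multiple of $y$, so it takes any prescribed value for a suitable noise vector.

**Example 1 (Theorem 1 is sharp).** Let $\mathcal R=\|\cdot\|_1$, and let $\mathcal M=\overline{\mathcal M}$ consist of the vectors supported on a set $S$ of size $k$, so that $\Psi(\mathcal M)=\sqrt k$. Let $\bar\theta$ be the indicator vector of $S$, and let $\theta^*=2\bar\theta$. Both $\theta^*$ and $0$ are feasible, so $\widehat\theta=0$. All three bounds of Theorem 1 are equalities.

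**Example 2 (The correction is necessary).** Let $\mathcal R=\|\cdot\|_1$, let $\theta^*=(T,2,\dots,2)$ with $T\ge2$, and let $\bar\theta=\theta^*-(1,\dots,1)$. Conditions (C1)–(C3) hold with $\mathcal M=\operatorname{span}(\theta^*)$ and $\overline{\mathcal M}=\mathbb R^p$. The feasible set is $[T-2,T]\times[0,2]^{p-1}$, so the unique minimizer has $\Delta=-(2,\dots,2)$. Thus $\|\Delta\|_2=2\sqrt p$ and $\|\Delta\|_1=2p$, while

$$\Psi(\mathcal M)=\|\theta^*\|_1/\|\theta^*\|_2\to1\quad\text{as }T\to\infty.$$

The last two bounds in (3) fail for $p\ge5$ and large $T$. Since $p$ is arbitrary, no other absolute constants would make them true.

**Example 3 (Theorem 2 is sharp).** For $K>0$, define a norm on $\mathbb R^3$ by

$$\mathcal R(t,x,v):=\max\big\{\,|t|+K|x+v|,\ \ |t+K(x-v)|\,\big\}.$$

Let $\mathcal M$ be the $t$-axis and $\overline{\mathcal M}$ the $(t,x)$-plane. Then $\mathcal R(t,0,v)=|t|+K|v|$ gives (C1), and $\mathcal R(t,x,0)=|t|+K|x|$ gives $\Psi(\overline{\mathcal M})^2=1+K^2$.

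The vector $h:=(1,K,-K)$ satisfies $\langle h,u\rangle\le\mathcal R(u)$ for all $u$, with equality at $e_1=(1,0,0)$. Hence $\mathcal R^*(h)=1$. Set

$$\theta^*:=(2+2K^2,0,0),\qquad\bar\theta:=\theta^*-h,\qquad\widehat\theta:=\theta^*-2h=(2K^2,-2K,2K).$$

Both $\theta^*$ and $\widehat\theta$ are feasible. By (1), every feasible $\theta$ has $\langle\bar\theta-\theta,e_1\rangle\le1$, and therefore

$$\mathcal R(\theta)\ge\theta_1\ge\bar\theta_1-1=2K^2=\mathcal R(\widehat\theta).$$

So $\widehat\theta$ is an optimal solution, and it lies outside $\overline{\mathcal M}$. Its error $\Delta=-2h$ satisfies $\mathcal R^*(\Delta)=2$. As $K\to\infty$,

$$\frac{\|\Delta\|_2}{\Psi(\overline{\mathcal M})}=2\sqrt{\frac{1+2K^2}{1+K^2}}\to2\sqrt2,\qquad\frac{\mathcal R(\Delta)}{\Psi(\overline{\mathcal M})^2}=\frac{2(1+2K^2)}{1+K^2}\to4.$$

## Appendix

### A. Proof of Theorem 1

For every $u\in\mathbb R^p$,

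$$\langle\widehat\theta_{\mathcal M}-\bar\theta,\,u\rangle=\langle\widehat\theta-\bar\theta,\,u_{\mathcal M}\rangle+\langle\theta^*-\bar\theta,\,u_{\mathcal M^\perp}\rangle\le\lambda_n\mathcal R(u_{\mathcal M})+\lambda_n\mathcal R(u_{\mathcal M^\perp})=\lambda_n\mathcal R(u).$$

The three steps use, in order, (C2), the feasibility of $\widehat\theta$ and $\theta^*$, and (C1). Thus $\widehat\theta_{\mathcal M}$ is feasible. Since $\mathcal R(\widehat\theta)=\mathcal R(\widehat\theta_{\mathcal M})+\mathcal R(\widehat\theta_{\mathcal M^\perp})$, optimality forces $\widehat\theta_{\mathcal M^\perp}=0$. Hence $\widehat\theta$ and $\Delta$ lie in $\mathcal M$.

The feasible set is an $\mathcal R^*$-ball of radius $\lambda_n$, so $\mathcal R^*(\Delta)\le2\lambda_n$. By (1),

$$\|\Delta\|_2^2\le2\lambda_n\mathcal R(\Delta)\le2\lambda_n\Psi(\mathcal M)\|\Delta\|_2.$$

Therefore $\|\Delta\|_2\le2\Psi(\mathcal M)\lambda_n$ and $\mathcal R(\Delta)\le\Psi(\mathcal M)\|\Delta\|_2\le2\Psi(\mathcal M)^2\lambda_n$. ∎

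### B. Proof of Theorem 2

Both $\widehat\theta$ and $\theta^*$ are feasible, so $\mathcal R^*(\Delta)\le2\lambda_n$. Put $a:=\Delta_{\overline{\mathcal M}}$ and $\Psi:=\Psi(\overline{\mathcal M})$. By (1),

$$\mathcal R(a)^2\le\Psi^2\|a\|_2^2=\Psi^2\langle\Delta,a\rangle\le2\Psi^2\lambda_n\,\mathcal R(a).$$

Apply (C1) to $\theta^*\in\mathcal M$ and $\Delta-a\in\overline{\mathcal M}^\perp$, whose sum is $\widehat\theta-a$. Since $\mathcal R(\widehat\theta)\le\mathcal R(\theta^*)$,

$$\mathcal R(\Delta-a)=\mathcal R(\widehat\theta-a)-\mathcal R(\theta^*)\le\mathcal R(a).$$

Hence $\mathcal R(\Delta)\le2\mathcal R(a)\le4\Psi^2\lambda_n$, and (1) gives $\|\Delta\|_2^2\le2\lambda_n\mathcal R(\Delta)\le8\Psi^2\lambda_n^2$. ∎

### C. Proof of Corollary 1

Let $\mathcal M=\overline{\mathcal M}$ consist of the vectors supported on the groups where $\theta^*$ is nonzero. Then (C1) and (C2) hold. For $u\in\mathcal M$, the condition $\alpha\ge2$ and the Cauchy–Schwarz inequality give

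$$\|u\|_{\mathcal G,\alpha}\le\sum_g\|u_{G_g}\|_2\le\sqrt k\,\|u\|_2.$$

So $\Psi(\mathcal M)\le\sqrt k$, and Theorem 1 applies. ∎

### D. Proof of Corollary 2

Let $P$ and $Q$ be the orthogonal projections onto the column and row spaces of $\theta^*$. With the trace inner product, take

$$\mathcal M:=\{A:A=PAQ\},\qquad\overline{\mathcal M}^\perp:=\{B:B=(I-P)B(I-Q)\}.$$

Then $\theta^*\in\mathcal M\subseteq\overline{\mathcal M}$. Matrices $A\in\mathcal M$ and $B\in\overline{\mathcal M}^\perp$ have orthogonal column spaces and orthogonal row spaces. The nonzero singular values of $A+B$ are therefore those of $A$ together with those of $B$, which gives (C1).

Every $A\in\overline{\mathcal M}$ equals $PA+(I-P)AQ$, and so has rank at most $2r$. The Cauchy–Schwarz inequality, applied to its singular values, gives $\Psi(\overline{\mathcal M})\le\sqrt{2r}$. Theorem 2 now yields the stated bounds. ∎
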